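# Consistent Specification Tests Against Smooth Transition Alternatives Without Stationarity, Mixing or Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Hill [2008] derives the limit of a supremum score test against smooth transition alternatives for weakly dependent data with a uniformly non-singular score covariance. We show that Gaussian approximation of the supremum needs neither property. For a score with small increments it is enough that the sample covariance be close, entry by entry, to a matrix fixed in advance, and the error depends only logarithmically on the number of transition functions. This condition can be checked in the sample. The result is a test whose size is controlled uniformly over all regressor and volatility processes, subject to a bound on the standardized conditional third absolute moment of the error. In the regular stationary case it makes the same decision as Hill's test with probability tending to one. It is consistent against ergodic and null recurrent alternatives, and it detects any smooth transition alternative of polynomial growth whose accumulated nonlinearity exceeds a multiple of $\log n$. No valid test can improve on that order.

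## 1 INTRODUCTION

### 1.1 STAR Tests and Dependence

A Smooth Transition Autoregression with auxiliary variables (STARX) adds regime terms to a regression function $f$:

$$y_t=f(\phi,z_{t-1})+\sum_{i=1}^{k}\beta_i'w(\omega_i,z_{t-1})F(\tau_i'z_{t-1})+\varepsilon_t. \tag{1}$$

Building on Bierens [1990], Hill [2008] tests for such a term with a score statistic maximized over $\theta=(\omega',\tau')'$. His main result, Theorem 3, gives a Gaussian limit for the standardized score under the null and a non-zero drift under the alternative. The data must be $\nu$-stable on a strong mixing base and have bounded moments, and $\theta$ must lie in a compact set on which the score covariance is uniformly positive definite. Hill points out that unit roots and trending variances are excluded, and that the test cannot tell non-stationarity from nonlinearity.

Later work treats the degenerate point of zero transition speed (Cho, Ishida and White [2011]; Seong, Cho and Teräsvirta [2022]) and weak identification (Hill [2021]), for stationary data. Harvey and Leybourne [2007] and Kruse and Sandberg [2010] allow an unknown order of integration, but test finitely many polynomial terms. Kernel tests cover random walks (Gao *et al.* [2009]), nearly integrated regressors (Wang and Phillips [2012]), and a range of fractional and mildly integrated regressors (Duffy and Kasparis [2021]). Each of these works within a specified class of regressor processes.

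Without such a class one is left with the martingale structure of the score. The closest Gaussian approximations for maxima of many martingales are due to Belloni and Oliveira [2018] and Cattaneo, Masini and Underwood [2022]. Both control the quadratic variation in the positive semi-definite order, which is a joint restriction on all coordinates. Belloni and Oliveira [2018, Remark 1] raise the possibility of dropping that restriction and report that they could not do so with the entrywise norm. For Berry–Esseen rates, which we do not try to optimize, see Kojevnikov and Song [2022] and Su and Sun [2026].

### 1.2 New Results

Our main contribution is a replacement for the null half of Hill's theorem. Theorem 2 bounds the Gaussian approximation error for the supremum score on the event that the increments are small and the terminal sample covariance is entrywise close to its target. It assumes no stationarity, mixing, smoothness of the weights or rank condition. The underlying Lemma A.3 removes the semi-definite restriction just described.

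Second, we turn this bound into a test. Its size is controlled uniformly over all regressor processes (Theorem 4), and it has the same local power as Hill's test in the regular stationary case (Theorem 5). We know of no earlier consistent specification test with both properties.

Third, we extend consistency to non-stationary data (Theorem 6) and show that the amount of nonlinearity the test needs, of order $\log n$, is the least possible (Theorem 7).

There are limitations. When the sample covariance does not stabilize, as under a unit root, the test is conservative. The uniform size result uses a conditional moment bound that Hill does not impose, although Theorem 2 also has a version without it. The constants are not optimized, and we make no claim about computational cost or small sample performance.

Section 2 gives the framework, Sections 3 and 4 construct the test, and Sections 5 and 6 contain the theory. The remaining assumptions and all proofs are in the appendices.

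Write $|\cdot|$ for the Euclidean or operator norm and $|\cdot|_\infty$ for the largest absolute entry. Inverses are Moore–Penrose inverses. The letters $c$ and $C$ denote positive constants that may change from line to line. Outer probability is used where needed.

## 2 STARX FRAMEWORK

### 2.1 Model

Let $W_t=(y_t,x_t')'$ be adapted to a filtration $\{\mathfrak F_t\}$, and write $E_{t-1}$ for expectation given $\mathfrak F_{t-1}$. The regressor $z_{t-1}$ collects a constant and finitely many lagged components of $W_t$. Put

$$f_t(\phi)=f(\phi,z_{t-1}),\qquad e_t(\phi)=y_t-f_t(\phi),\qquad h_t(\theta)=w(\omega,z_{t-1})F(\tau'z_{t-1})\in\mathbb R^l .$$

Here $\phi$ ranges over a compact set $\Phi$, and $f_t$ has a continuous gradient $\partial f_t$. The Euclidean set $\Theta$ of values of $\theta$ is arbitrary, and $w$ and $F$ need only be measurable.

Let $\mu_t=E_{t-1}y_t$ and $\varepsilon_t=y_t-\mu_t$. The null hypothesis is

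$$H_0:\ \mu_t=f_t(\phi_0)\ \text{ a.s. for all } t,\text{ for some }\phi_0\in\Phi .$$

### 2.2 Persistence

For size control we restrict only the shape of the conditional error distribution.

**Assumption A.** For some $K\ge1$ and all $t$, almost surely, $\sigma_t^2=E_{t-1}\varepsilon_t^2<\infty$ and $E_{t-1}|\varepsilon_t|^3\le K\sigma_t^3$.

### 2.3 Examples

Assumption A holds if $\varepsilon_t=\sigma_t\zeta_t$, where $\zeta_t$ is independent of $\mathfrak F_{t-1}$ and has a fixed standardized law with a finite third moment. The volatility may be integrated, explosive, trending or subject to breaks. The regressors may have unit or explosive roots, long memory, trends and feedback from past errors. The weights may be logistic, exponential, neural network or threshold functions, and $\tau=0$ is allowed.

## 3 SCORE STATISTIC AND STABILITY CHECK

Let $\hat\phi_j$ be the least squares estimator from the first $j$ observations, and define

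$$\hat b_j(\theta)=\frac1j\sum_{t\le j}h_t(\theta)\partial f_t(\hat\phi_j)',\qquad \hat A_j=\frac1j\sum_{t\le j}\partial f_t(\hat\phi_j)\partial f_t(\hat\phi_j)',$$

$$\hat g_{j,t}(\theta)=h_t(\theta)-\hat b_j(\theta)\hat A_j^{-1}\partial f_t(\hat\phi_j),\qquad \hat V_j(\theta_1,\theta_2)=\frac1j\sum_{t\le j}e_t(\hat\phi_j)^2\hat g_{j,t}(\theta_1)\hat g_{j,t}(\theta_2)'.$$

Write $\hat V_j(\theta)=\hat V_j(\theta,\theta)$, and likewise for other kernels. Hill's statistic is $T_n(\theta)=|\hat S_n(\theta)|^2$, where

$$\hat S_n(\theta)=\hat V_n(\theta)^{-1/2}n^{-1/2}\sum_{t\le n}e_t(\hat\phi_n)h_t(\theta).$$

As in his implementation, we maximize over a finite set $\Theta_n\subset\Theta$ chosen independently of the data. Let $N$ be its cardinality and put $\hat M=\max_{\theta\in\Theta_n}|\hat S_n(\theta)|$.

For an array $\xi=\{\xi_t(\theta)\}$ in $\mathbb R^l$ and a covariance kernel $\Omega$ on $\Theta_n$, define $M(\xi)=\max_\theta|\sum_t\xi_t(\theta)|$ and

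$$\Delta(\xi,\Omega)=\max\Big\{\max_{\theta_1,\theta_2}\Big|\sum_t\xi_t(\theta_1)\xi_t(\theta_2)'-\Omega(\theta_1,\theta_2)\Big|^{1/2},\ \Big(\sum_t\max_\theta|\xi_t(\theta)|^3\Big)^{1/3}\Big\}.$$

We use the first $m=[\sqrt n]$ observations to forecast the score covariance:

$$\bar\Omega(\theta_1,\theta_2)=\hat V_m(\theta_1)^{-1/2}\hat V_m(\theta_1,\theta_2)\hat V_m(\theta_2)^{-1/2}.$$

For a level $\alpha\in(0,1)$, let $\bar c$ be the $(1-\alpha)$-quantile of $\max_\theta|G(\theta)|$ for $G\sim N(0,\bar\Omega)$, with $\bar c=\infty$ if $\bar\Omega=0$. From the remaining observations form

$$\xi_t(\phi,\theta)=(n-m)^{-1/2}e_t(\phi)\hat V_m(\theta)^{-1/2}\hat g_{m,t}(\theta),\qquad m<t\le n.$$

Given a tolerance $\delta\in(0,1/3]$, the *stability check holds at* $\phi$ if

$$\Delta(\xi(\phi),\bar\Omega)\le\delta\quad\text{and}\quad|\hat M-M(\xi(\phi))|\le\delta. \tag{2}$$

Throughout the main text, $\ell=\log N+(l+1)\log(3/\delta)$.

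## 4 BOUNDED CONDITIONAL MOMENTS

Least squares need not be consistent in our setting. Following Berger and Boos [1994], we therefore require (2) on a whole confidence set for $\phi_0$. We build that set from product supermartingales, as in testing by betting (Ramdas *et al.* [2023]).

Fix $\lambda\ge4$ and $a\ge1$. Let $\chi(x)=\max\{-1,\min\{x,1\}\}$. For $\mathfrak F_{t-1}$-measurable instruments $q_t(\phi)$ put

$$\rho(x)=1+\frac{\chi(x)}\lambda-\frac{\chi(x)^2}2,\qquad L_n(q,\phi)=\sum_{t\le n}\log\rho\big(q_t(\phi)e_t(\phi)\big).$$

We use three countable families of instruments. Each family carries positive weights $p_q$ with total $1/3$.

**(Q1)** $q_t$ is a coordinate of $\pm n^{-1/2}\partial f_t(\phi)$. The weights are equal.

**(Q2)** $q_t=\pm2^{-i}\lambda^{-1}1_t(B)$, with $i\ge0$. Here $1_t(B)$ indicates that $t>j$ and that $(W_{t-1},\dots,W_{t-j})$ lies in $B$, where $j\ge1$ and $B$ is a bounded half-open box with rational corners. The weights do not depend on $n$. Indicator instruments are as in Stute [1997], and the use of all lags follows de Jong [1996].

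**(Q3)** $q_t=d_t/\{6\lambda(4^i+d_t^2)\}$, where $d_t=\tilde\mu_t-f_t(\phi)$, $i\in\mathbb Z$, $\tilde\mu\in\mathcal G_j$ and $j\ge1$. The set $\mathcal G_j$ consists of the regression functions (1) with $k\le j$ whose parameters lie in fixed maximal $n^{-j}$-separated subsets of $\Phi$ and of $\{(\beta,\theta)\in\mathbb R^l\times\Theta:|(\beta,\theta)|\le n^j\}$. The weight is $2^{-|i|-j}/(9\,\#\mathcal G_j)$.

Define

$$\mathcal C_n=\{\phi\in\Phi:\ L_n(q,\phi)\le a-\log p_q\ \text{ for every }q\}.$$

**LEMMA 1.** *Under $H_0$ and Assumption A, if $\lambda\ge40K^3$ then $P(\phi_0\notin\mathcal C_n)\le e^{-a}$.*

**The test.** *Reject $H_0$ if $\mathcal C_n$ is empty, or if $\hat M>\bar c$ and (2) holds at every $\phi\in\mathcal C_n$.*

*Remark:* Rejection on an empty confidence set has negligible null probability when $a$ is large. It plays the role of the power enhancement component of Fan, Liao and Yao [2015].

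## 5 STARX TEST THEORY

### 5.1 Gaussian Approximation

Let $\Omega\neq0$ be a non-random covariance kernel on $\Theta_n$ whose diagonal blocks are orthogonal projections. Every non-zero standardized score covariance has this form, whatever its rank. Write $M_G=\max_\theta|G(\theta)|$ for $G\sim N(0,\Omega)$.

**THEOREM 2.** *Let $\xi_t(\theta)$ be martingale differences, and suppose one of the following holds.*

*a. $\xi_t(\theta)=\varepsilon_tu_t(\theta)$, where $u_t(\theta)$ is $\mathfrak F_{t-1}$-measurable and Assumption A holds.*

*b. $E\max_{t,\theta}|\xi_t(\theta)|\le K\delta$.*

*Then for every $x\in\mathbb R$, with $C$ depending only on $K$,*

$$P\big(M(\xi)>x,\ \Delta(\xi,\Omega)\le\delta\big)\le P(M_G>x)+C\ell\sqrt\delta,$$

$$P\big(M(\xi)\le x,\ \Delta(\xi,\Omega)\le\delta\big)\le P(M_G\le x)+C\ell\sqrt\delta.$$

Hill's Theorem 3.i concerns the score at the true parameter, $V(\theta)^{-1/2}n^{-1/2}\sum_t\varepsilon_tg_t(\theta)$, where $g_t$ is the population counterpart of $\hat g_{n,t}$. For this score we obtain the following.

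**COROLLARY 3.** *Fix $l$. Let $g_t(\theta)$ be any $\mathfrak F_{t-1}$-measurable weights for which $V_n(\theta_1,\theta_2)=n^{-1}\sum_tE[\varepsilon_t^2g_t(\theta_1)g_t(\theta_2)']$ is finite and not identically zero. Put $\xi_t(\theta)=n^{-1/2}V_n(\theta)^{-1/2}\varepsilon_tg_t(\theta)$, and let $\Omega$ be the covariance kernel of $\sum_t\xi_t$. If*

$$\Big\{\Delta(\xi,\Omega)+E\max_{t,\theta}|\xi_t(\theta)|\Big\}\log^2(N+1)\xrightarrow{p}0,$$

*then $\sup_x|P(M(\xi)\le x)-P(M_G\le x)|\to0$.*

*Remark 1:* If the term in braces vanishes at a polynomial rate, $N$ may be as large as $\exp(n^c)$ for some $c>0$. The grid may contain degenerate points and arbitrarily fast transitions, and the number of lags may grow.

*Remark 2:* Only the covariance at the end of the sample is restricted. The path by which it accumulates may be random, so variance trends and breaks are allowed whenever the total stabilizes.

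*Remark 3:* The usual proof (cf. Bolthausen [1982]) completes the martingale at time $t$ with a Gaussian vector whose covariance is $\Omega$ less the covariance accumulated so far. Entrywise closeness does not make this difference positive semi-definite. We extend Gaussian smoothing to matrices near the positive semi-definite cone by a truncated power series. The extension depends on how the matrix is decomposed, but only by an exponentially small amount.

### 5.2 Size and Local Power

**THEOREM 4.** *Under $H_0$ and Assumption A, if $\lambda\ge40K^3$ then for every $n\ge2$*

$$P(\text{reject})\le\alpha+C\ell\sqrt\delta+e^{-a},$$

*where $C$ depends only on $K$.*

One admissible choice for large $n$ and fixed $l$ is

$$N\le n^c,\qquad\delta=(\log n)^{-3},\qquad a=\log\log n,\qquad40K^3\le\lambda=O(\log n). \tag{3}$$

If no bound on $K$ is known, let $\lambda\to\infty$ slowly. The asymptotic size is then at most $\alpha$, uniformly over all null processes that satisfy Assumption A with a given $K$.

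By *Hill's test* we mean the test that rejects when $\sup_{\theta\in\Theta}T_n(\theta)$ exceeds a consistent estimate of the $(1-\alpha)$-quantile of its limit law. Assumption B in Appendix A describes the regular stationary null. It asks for ergodicity and does not ask for mixing.

**THEOREM 5.** *Under Assumptions A and B, $\hat S_n$ converges weakly to Hill's Gaussian limit. There is a sequence $r_n\to0$, depending on the process, with the following property. If $\lambda\ge40K^3$, $a\to\infty$, $\ell^2\delta\to0$ and $\lambda ar_n=o(\delta^2)$, then*

$$P(\text{our test and Hill's test disagree})\to0$$

*under the null and under every contiguous sequence of alternatives. If $\{W_t\}$ is strong mixing at any polynomial rate, one may take $r_n=n^{-c}$ for some $c>0$, so that (3) suffices.*

*Remark:* For every process under Assumptions A and B, the conditions can be met by letting $N$, $a$, $\lambda$ and $1/\delta$ grow slowly enough. The limiting null rejection probability is then exactly $\alpha$.

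## 6 CONSISTENCY WITHOUT STATIONARITY

### 6.1 Detectable Alternatives

Given a non-random bound $s_n\ge\max_{t\le n}\sigma_t$, measure the nonlinearity in the sample by

$$I_n=\inf_{\phi\in\Phi}\sum_{t\le n}\frac{(\mu_t-f_t(\phi))^2}{s_n^2+(\mu_t-f_t(\phi))^2}.$$

Assumption C describes a STARX alternative with any fixed number of regimes and any regressors, subject to polynomial growth. Assumption D describes a stationary ergodic or Harris recurrent process with an arbitrary conditional mean. It also defines what it means for $\phi$ to be *false*, and an effective sample size $\bar n$, which is either $n$ or the number of visits to a fixed box.

**THEOREM 6.**

*i. Under Assumption C there is a constant $C$ such that*

$$P\big(I_n\ge C\lambda^2(a+\log n)\text{ and the test does not reject}\big)\to0.$$

*ii. Under Assumption D, if every $\phi\in\Phi$ is false and $\bar n/(\lambda^2a)\xrightarrow{p}\infty$, then $P(\text{reject})\to1$.*

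*Remark 1:* Part ii includes null recurrent processes. For a Gaussian random walk, $\bar n$ is of order $\sqrt n$.

*Remark 2:* Part ii also goes beyond Hill's Theorem 3.ii for stationary data, because a score based on a fixed set of lags cannot see every violation of $H_0$. If $y_t=y_{t-2}/2+\zeta_t$ with iid normal $\zeta_t$, and the null is a linear AR(1), then $y_t$ is independent of $y_{t-1}$ and every such score has mean zero. The instruments (Q2) detect this alternative.

### 6.2 Undetectable Alternatives

With constant $\lambda$ and $a\le\log n$, Theorem 6.i requires $I_n\ge C\log n$. This order cannot be reduced.

**THEOREM 7.** *Let $f_t(\phi)=\phi_1+\phi_2x_{t-1}$ and $\Phi=[-2,2]^2$. There is a process with bounded $x_t$ and*

$$y_t=-2+4\exp(-x_{t-1}^2)+\varepsilon_t$$

*that satisfies Assumptions A and C with $K=32$ and $s_n^2=2$, and for which $P(I_n\ge c\log n)\to1$ for some $c>0$. Consider any test whose limiting rejection probability is at most $\alpha$ under each null process with iid standard normal errors and bounded regressors. Its limiting power against this process is at most $\alpha$.*

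*Remark:* Logarithmic losses caused by feedback are known in estimation (Lai and Wei [1982]; Khamaru *et al.* [2021]). Theorems 6.i and 7 give the corresponding boundary for smooth transition testing.

## 7 CONCLUSION

The Gaussian approximation behind the supremum STAR test holds whenever the score has small increments and its sample covariance stabilizes entry by entry. Checking this in the sample gives a test that is valid for every regressor process and has the same local power as Hill's test in the regular stationary case. Smooth transition nonlinearity can be separated from non-stationarity once it accumulates to a sufficiently large multiple of $\log n$, and in general not at any smaller order.

## Appendix A: Assumptions

In Assumptions B–D the functions $f,w,F$, the sets $\Phi,\Theta$ and all dimensions are fixed.

**Assumption B.**

1. $\{W_t\}$ is strictly stationary and ergodic, and $\mathfrak F_t=\sigma(W_s:s\le t)$. $H_0$ holds at exactly one $\phi_0$, which is interior to $\Phi$.
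2. $\Theta$ is compact, the mesh of $\Theta_n$ in $\Theta$ tends to zero, and $f_t$ is twice continuously differentiable.
3. There is $H_t=H(y_t,z_{t-1})\ge1$ with $EH_t^{4+\kappa}<\infty$ for some $\kappa\in(0,2]$. It bounds $|\varepsilon_t|$, the function $f_t$ and its first two derivatives on $\Phi$, and the function $h_t$ and its Lipschitz constant on $\Theta$.
4. With derivatives taken at $\phi_0$, $A=E[\partial f_t\partial f_t']$ is non-singular. Put $b(\theta)=E[h_t(\theta)\partial f_t']$, $g_t(\theta)=h_t(\theta)-b(\theta)A^{-1}\partial f_t$ and $V(\theta_1,\theta_2)=E[\varepsilon_t^2g_t(\theta_1)g_t(\theta_2)']$. Then $V(\theta)$ is uniformly positive definite on $\Theta$.

**Assumption C.** For fixed $k$ and $c_1\ge1$, $\mu_t=f_t(\phi^*)+\sum_{i\le k}\beta_i'h_t(\theta_i)$. The parameters may depend on $n$ and satisfy $\phi^*\in\Phi$, $\theta_i\in\Theta$ and $|(\beta_i,\theta_i)|\le n^{c_1}$. Also $\max_{t\le n}\sigma_t\le s_n\in[n^{-c_1},n^{c_1}]$ a.s. With probability tending to one, the following hold for all $t\le n$:

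1. $|y_t|\le n^{c_1}$.
2. The function $f_t$ on $\Phi$, and the function $h_t$ on the unit neighborhood in $\Theta$ of each $\theta_i$, are bounded by $n^{c_1}$ and are $n^{c_1}$-Lipschitz.

**Assumption D.** One of the following holds.

1. $\{W_t\}$ is strictly stationary and ergodic, $\mathfrak F_t=\sigma(W_s:s\le t)$, and $E[y_t^2+\sup_\phi f_t(\phi)^2]<\infty$. Call $\phi$ *false* if $P(\mu_t\ne f_t(\phi))>0$, and put $\bar n=n$.
2. Apart from the constant, $z_{t-1}=(W_{t-1},\dots,W_{t-j})$ for some $j$. The sequence $(y_t,z_{t-1})$ is a Harris recurrent Markov chain with $\sigma$-finite invariant measure $\pi$. For each bounded $B$, $\int_{z\in B}\{1+y^2+\sup_\phi f(\phi,z)^2\}\,d\pi<\infty$. Call $\phi$ *false* if $f(\phi,z)$ is not $\pi$-a.e. equal to the conditional mean of $y$ given $z$ under $\pi$. Let $\bar n$ be the number of $t\le n$ for which $z_{t-1}$ lies in a fixed bounded box of positive measure.

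## Appendix B: Proofs of Main Results

**Proof of Lemma 1.** Put $X_t=q_t(\phi_0)\varepsilon_t$. Lemma A.1 and $|\chi|^3\le\chi^2$ give

$$E_{t-1}\rho(X_t)\le1+(20K^3/\lambda-1/2)E_{t-1}\chi(X_t)^2\le1.$$

Since $\rho>0$, it follows that $E\exp L_n(q,\phi_0)\le1$. By Markov's inequality the instrument $q$ excludes $\phi_0$ with probability at most $p_qe^{-a}$. Sum over $q$. ∎

**Proof of Theorem 2.** Put $\eta=\sqrt{\delta\ell}$. We may assume $\eta\le1$, since otherwise the bounds are trivial.

Take a $\delta$-net $\mathcal V$ of the unit sphere of $\mathbb R^l$ with at most $(3/\delta)^l$ points. Then $(1-\delta)|s|\le\max_{v\in\mathcal V}v's\le|s|$ for all $s$. Apply Lemma A.3 to the vector with coordinates $v'\xi_t(\theta)$, $(\theta,v)\in\Theta_n\times\mathcal V$. Its dimension $D$ satisfies $\log(D/\delta)\le\ell$, and $\{\Delta\le\delta\}$ is contained in the event $\mathcal E$ of that lemma. Hence

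$$P(M(\xi)>x,\Delta\le\delta)\le P\big(M_G>(1-\delta)x-\eta\big)+C\ell\sqrt\delta,$$

$$P(M(\xi)\le x,\Delta\le\delta)\le P\big((1-\delta)M_G\le x+\eta\big)+C\ell\sqrt\delta.$$

The net also gives $EM_G\le C\sqrt\ell$, so $P(\delta M_G>\eta)\le C\sqrt\delta$. When $\delta M_G\le\eta$, the two events on the right imply $M_G>x-4\eta$ and $M_G\le x+2\eta$ respectively.

Finally, $M_G$ is the supremum of the variables $v'G(\theta)$ over $\theta$ and unit vectors $v$ in the range of $\Omega(\theta)$, and each of these has variance one. For the supremum $Z$ of a separable, bounded, centered Gaussian process with unit variances, Chernozhukov, Chetverikov and Kato [2014, Theorem 2.1] show that $\sup_xP(|Z-x|\le u)\le4u(EZ+1)$. Thus

$$\sup_xP(|M_G-x|\le u)\le Cu\sqrt\ell. \tag{4}$$

Taking $u=4\eta$ completes the proof. ∎

**Proof of Corollary 3.** Choose a non-random $\delta=\delta_n$ such that $\delta\log^2(N+1)\to0$ and the term in braces is $o_p(\delta)$. Then condition b holds eventually with $K=1$, $P(\Delta\le\delta)\to1$ and $\ell\sqrt\delta\to0$. Apply both inequalities of Theorem 2. ∎

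**Proof of Theorem 4.** Suppose $\phi_0\in\mathcal C_n$ and the test rejects. Then $\bar\Omega\ne0$, $\Delta(\xi(\phi_0),\bar\Omega)\le\delta$ and $M(\xi(\phi_0))>\bar c-\delta$.

For $t>m$, $\xi_t(\phi_0,\theta)$ is $\varepsilon_t$ times an $\mathfrak F_{t-1}$-measurable vector, while $\bar\Omega$ and $\bar c$ are $\mathfrak F_m$-measurable. The proof of Theorem 2.a therefore applies with all expectations conditional on $\mathfrak F_m$. Together with (4), it bounds the conditional probability of this event by $\alpha+C\ell\sqrt\delta$. Take expectations and add the bound of Lemma 1. ∎

**Proof of Theorem 5.** Let $U\subset\Phi$ be a small closed ball around $\phi_0$. Put

$$v_t(\phi,\theta)=(h_t(\theta)',\partial f_t(\phi)')',\qquad Z_j(\phi,\theta)=j^{-1/2}\sum_{t\le j}\varepsilon_tv_t(\phi,\theta),$$

$$\Gamma(\theta)=V(\theta)^{-1/2}\big(I,\,-b(\theta)A^{-1}\big),\qquad S_n(\theta)=\Gamma(\theta)Z_n(\phi_0,\theta).$$

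All stochastic orders below are uniform in $\theta$.

**Step 1: Equicontinuity.** For a square integrable martingale $Y$, Bercu and Touati [2008, Theorem 2.1] show that

$$P\big(|Y_j|\ge x,\ [Y]_j+\langle Y\rangle_j\le y\big)\le2e^{-x^2/(2y)}.$$

Let $K_t\le2H_t$ be the Lipschitz constant of $v_t$ on $U\times\Theta$. It is $\mathfrak F_{t-1}$-measurable. By Markov's inequality, the event $\{j^{-1}\sum_{t\le j}(\varepsilon_t^2+\sigma_t^2)K_t^2\le y\}$ has probability at least $1-C/y$.

Multiplied by the indicator of this event, each coordinate of $Z_j$ has sub-Gaussian increments with respect to $\sqrt y$ times Euclidean distance. Dudley's entropy bound then bounds its expected modulus of continuity at distance $u\le1$ by $C\sqrt{yu}$. Hence $\sup|Z_j|=O_p(1)$, and the modulus of $Z_j$ at distance $u$ is $O_p(\sqrt u)$, uniformly in $j$.

The central limit theorem for stationary ergodic martingale differences now gives $S_n\Rightarrow z$. Here $z$ is Hill's continuous Gaussian limit, with kernel $\Omega_0(\theta_1,\theta_2)=V(\theta_1)^{-1/2}V(\theta_1,\theta_2)V(\theta_2)^{-1/2}$.

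**Step 2: Choice of $r_n$.** Consider the averages over $t\le j$ of $\varepsilon_t^iv_t(\phi_0,\theta_1)v_t(\phi_0,\theta_2)'$, for $i\in\{0,2\}$ and $j\in\{m,n\}$. The summands and their Lipschitz constants are bounded by $CH_t^4$. By the uniform ergodic theorem there is $r_n\to0$ such that these averages differ from their means by $O_p(r_n)$. Enlarge $r_n$ so that $r_n\ge n^{-\kappa/16}\ge n^{-1/8}$.

Suppose the mixing coefficients are $O(j^{-\iota})$ with $0<\iota<1$. Discard the summands with $H_t^4>u$, and take a $1/u$-net of $\Theta^2$. The covariance inequality for bounded mixing variables bounds the uniform error by

$$O_p\big(u^{-\kappa/4}+u^{-1}+u^{1+2\dim\theta}j^{-\iota/2}\big).$$

Taking $u$ to be a small power of $j$ shows that $r_n=n^{-c}$ is possible.

**Step 3: Localization.** Put $\Psi_j(\phi)=j^{-1}\sum_{t\le j}e_t(\phi)\partial f_t(\phi)$. If $U$ is small enough then, with probability tending to one, the Jacobian of $\Psi_j$ on $U$ is within half the least eigenvalue of $A$ of $-A$. In that case

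$$|\phi-\phi_0|\le C|\Psi_j(\phi)-\Psi_j(\phi_0)|\quad\text{for }\phi\in U. \tag{5}$$

Least squares is consistent, by the uniform ergodic theorem and the uniqueness of $\phi_0$. Since $\Psi_j(\phi_0)=O_p(j^{-1/2})$, (5) gives $\hat\phi_j-\phi_0=O_p(j^{-1/2})$.

We have $\lambda a=o(n^{1/8})$, so Lemma A.4 applies to $\Phi\setminus\operatorname{int}U$. With Lemma 1, it shows that $\phi_0\in\mathcal C_n\subset U$ with probability tending to one. For $\phi\in\mathcal C_n$, the instruments (Q1) and Lemma A.2 give

$$\sqrt n\,|\Psi_n(\phi)|_\infty/\lambda\le a+Cn^{-1}\sum_tH_t^4.$$

By (5), $\sup_{\phi\in\mathcal C_n}|\phi-\phi_0|=O_p(\lambda a/\sqrt n)$.

**Step 4: The stability check.** Write $\hat V_j(\theta)^{-1/2}\hat g_{j,t}(\theta)=\hat\Gamma_j(\theta)v_t(\hat\phi_j,\theta)$. Changing $\phi_0$ to $\phi\in U$ in any factor of the averages in Step 2, including $\varepsilon_t=e_t(\phi_0)$, changes them by $O_p(1)|\phi-\phi_0|$. Hence $\hat\Gamma_j=\Gamma+O_p(r_n)$ for $j\in\{m,n\}$. For the same reason, both $\bar\Omega$ and $\sum_t\xi_t(\phi,\theta_1)\xi_t(\phi,\theta_2)'$ equal $\Omega_0+O_p(\lambda ar_n)$, uniformly on $\mathcal C_n$.

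Moreover $\max_\theta|\xi_t(\phi,\theta)|\le O_p(1)n^{-1/2}H_t^2$, uniformly in $t$ and $\phi$. Bounding the 3-norm over $t$ by the $(2+\kappa/2)$-norm gives

$$\Big(\sum_t\max_\theta|\xi_t(\phi,\theta)|^3\Big)^{1/3}=O_p\big(n^{-\kappa/(8+2\kappa)}\big)=O_p(r_n).$$

Thus $\sup_{\phi\in\mathcal C_n}\Delta(\xi(\phi),\bar\Omega)=o_p(\delta)$.

Next let $\mathcal T=\{1,\dots,n\}$ if $j=n$ and $\mathcal T=\{m+1,\dots,n\}$ if $j=m$, and put $n_1=\#\mathcal T$. Uniformly over $\phi\in\mathcal C_n\cup\{\hat\phi_n\}$, Taylor's theorem gives

$$\frac{\hat\Gamma_j}{\sqrt{n_1}}\sum_{\mathcal T}e_t(\phi)v_t(\hat\phi_j,\theta)=\frac{\hat\Gamma_j}{\sqrt{n_1}}\sum_{\mathcal T}\varepsilon_tv_t(\hat\phi_j,\theta)-\Big[\frac{\hat\Gamma_j}{n_1}\sum_{\mathcal T}v_t(\hat\phi_j,\theta)\partial f_t(\phi_0)'\Big]\sqrt{n_1}(\phi-\phi_0)+O_p\Big(\frac{\lambda^2a^2}{\sqrt n}\Big).$$

The first term on the right is $S_n(\theta)+O_p(r_n)$, by Step 1 and $m^{-1/4}=O(r_n)$. The bracket is $O_p(r_n)$, because $\Gamma(\theta)E[v_t(\phi_0,\theta)\partial f_t(\phi_0)']=0$. The remainder is $O_p((\lambda ar_n)^2)$. So the left side is $S_n(\theta)+o_p(\delta)$.

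For $j=m$ the left side is $\sum_t\xi_t(\phi,\theta)$. For $j=n$ and $\phi=\hat\phi_n$ it is $\hat S_n(\theta)$, by the first order condition. Therefore $\hat S_n\Rightarrow z$, and (2) holds on all of $\mathcal C_n$ with probability tending to one.

**Step 5: The critical value.** With probability tending to one, every block of $\bar\Omega-\Omega_0$ has norm at most $\delta^2$. On that event, (8) and (9) below show that the means of $\psi$ under the two Gaussian laws differ by at most $2\gamma^2\delta^2$. The argument for Theorem 2 then bounds the Kolmogorov distance between the two Gaussian maxima over $\Theta_n$ by $C\ell\sqrt\delta\to0$.

Also $\max_{\Theta_n}|z|\to\sup_\Theta|z|$ a.s. The distribution function of $\sup_\Theta|z|$ is continuous, by the anti-concentration inequality quoted above. It is strictly increasing on $(0,\infty)$, because the support of a centered Gaussian law is a linear space. Hence $\bar c$ converges in probability to its $(1-\alpha)$-quantile.

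By Steps 3 and 4, with probability tending to one our test rejects exactly when $\hat M>\bar c$. By equicontinuity, $\hat M=\sup_\Theta|\hat S_n|+o_p(1)$. The two tests therefore disagree with null probability tending to zero, and contiguity transfers this to the alternatives. ∎

**Proof of Theorem 6.** Part ii is Lemma A.4 with $\Phi_1=\Phi$.

For part i, fix an integer $j>\max\{k,5c_1+2\}$. Let $\Phi^\circ\subset\Phi$ be an $n^{-j}$-net with at most $n^C$ points, and choose $s=2^i\in[s_n,2s_n)$. For $\phi^\circ\in\Phi^\circ$ put

$$d_t=\mu_t-f_t(\phi^\circ),\qquad J_t=\frac{d_t^2}{s^2+d_t^2},\qquad X_t=\frac{d_t(d_t+\varepsilon_t)}{6\lambda(s^2+d_t^2)}.$$

Then $E_{t-1}X_t=J_t/(6\lambda)$ and $E_{t-1}X_t^2\le J_t/(36\lambda^2)$. By Lemma A.2,

$$E_{t-1}[1/\rho(X_t)]\le1-J_t/(12\lambda^2)\le\exp\{-J_t/(12\lambda^2)\}.$$

Hence $\exp\sum_t\{J_t/(12\lambda^2)-\log\rho(X_t)\}$ has mean at most one. Also $\sum_tJ_t\ge I_n/4$. By Markov's inequality and a union bound, with probability at least $1-1/n$,

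$$\sum_t\log\rho(X_t)\ge\frac{I_n}{48\lambda^2}-C\log n\quad\text{for all }\phi^\circ\in\Phi^\circ. \tag{6}$$

Now work on the event in Assumption C. Let $\tilde\mu\in\mathcal G_j$ have the parameters nearest to the true ones. Given any $\phi\in\Phi$, take $\phi^\circ$ within $n^{-j}$ of it. Then $\tilde\mu_t-f_t(\phi)$ is within $Cn^{2c_1-j}$ of $d_t$.

The map $d\mapsto d/(s^2+d^2)$ is bounded by $1/s$ and is $s^{-2}$-Lipschitz. The instrument $q$ in (Q3) with indices $(i,j,\tilde\mu)$ therefore satisfies $|q_t(\phi)e_t(\phi)-X_t|\le Cn^{5c_1-j}$. Since $\log\rho$ is Lipschitz, (6) gives

$$L_n(q,\phi)\ge I_n/(48\lambda^2)-C\log n\quad\text{for every }\phi\in\Phi.$$

Finally, $|i|=O(\log n)$ and $\log\#\mathcal G_j=O(\log n)$, so $-\log p_q\le C\log n$. Thus $\mathcal C_n$ is empty once $I_n\ge C\lambda^2(a+\log n)$ with $C$ large enough. ∎

**Proof of Theorem 7.**

**Step 1: The process.** Let $U$ be uniform on $[-1,1]$, and let $\zeta_t$ be iid standard normal and independent of $U$. Put

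$$y_t=U+\zeta_t,\qquad\mathfrak F_t=\sigma(y_1,\dots,y_t),\qquad\mu_t=E_{t-1}U,\qquad x_{t-1}=(-1)^t\sqrt{\log\frac4{2+\mu_t}}.$$

Then $E_{t-1}y_t=\mu_t=-2+4\exp(-x_{t-1}^2)$ and $1/2\le|x_{t-1}|\le6/5$. The error $\varepsilon_t=U-\mu_t+\zeta_t$ has $1\le\sigma_t^2\le2$ and $E_{t-1}|\varepsilon_t|^3\le(2+\|\zeta_t\|_3)^3\le32$. So Assumptions A and C hold.

Given $U=u$, the data satisfy $H_0$ with $\phi_0=(u,0)'$, iid standard normal errors and a bounded regressor determined by the past. The power of any test is thus an average over $u$ of its null rejection probabilities. By Fatou's lemma its upper limit is at most $\alpha$.

**Step 2: The size of $I_n$.** Fix $\phi\in\Phi$ and put $d_t=\mu_t-\phi_1-\phi_2x_{t-1}$. The $d_t$ are uniformly bounded, so $I_n\ge c\inf_\phi\sum_td_t^2$.

Since $\mu_t$ is a bounded martingale, $Y=\sum_{t\ge1}(\mu_{t+1}-\mu_t)^2$ is a.s. finite. Differencing $d_t$ and using $|x_t-x_{t-1}|\ge1$ gives $(n-1)\phi_2^2\le8\sum_td_t^2+2Y$. Consequently

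$$\sum_{t\le n}(\mu_t-\phi_1)^2\le C\Big(\sum_{t\le n}d_t^2+Y\Big). \tag{7}$$

Let bars denote running means. Then $\mu_{t+1}$ is the mean of $N(\bar y_t,1/t)$ conditioned on $[-1,1]$. Since $\bar y_t\to U\in(-1,1)$, the difference $\mu_{t+1}-U-\bar\zeta_t$ tends to zero exponentially fast a.s.

Next, $\operatorname{Cov}(\bar\zeta_s,\bar\zeta_t)=1/\max\{s,t\}$. Hence $\sum_{t<n}\bar\zeta_t^2$ has mean $\log n+O(1)$ and variance $O(\log n)$, while $n^{-1}(\sum_{t<n}\bar\zeta_t)^2=O_p(1)$. It follows that

$$\inf_{\phi_1}\sum_{t\le n}(\mu_t-\phi_1)^2\ge(1-o_p(1))\log n.$$

Combine this with (7). ∎

## Appendix C: Supporting Lemmata

**LEMMA A.1.** *If $EX=0$, $EX^2=s^2$ and $E|X|^3\le Ks^3$ with $K\ge1$, then $|E\chi(X)|\le20K^3E|\chi(X)|^3$. The same holds for conditional expectations.*

**LEMMA A.2.** *For $\lambda\ge4$ we have $\rho\ge1/4$, the function $\log\rho$ is 5-Lipschitz, and*

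$$1/\rho(x)\le1-x/\lambda+3x^2,\qquad\log\rho(x)\ge x/\lambda-3x^2.$$

**LEMMA A.3.** *Let $\xi_1,\dots,\xi_n$ be martingale differences in $\mathbb R^D$, with $S_t=\sum_{s\le t}\xi_s$ and $Q_t=\sum_{s\le t}\xi_s\xi_s'$. Let $G\sim N(0,\Omega)$, where $\max_i\Omega_{ii}\le1$. Let $\delta\in(0,1/3]$, $\eta\in(0,1]$ and $\ell\ge\log(D/\delta)$. Suppose either*

*a. $\xi_t=\varepsilon_tu_t$, where $u_t$ is $\mathfrak F_{t-1}$-measurable and Assumption A holds; or*

*b. $E\max_t|\xi_t|_\infty\le K\delta$.*

*Put $\mathcal E=\{|Q_n-\Omega|_\infty\le\delta^2,\ \sum_t|\xi_t|_\infty^3\le\delta^3\}$. Then for all $x\in\mathbb R^D$, with coordinatewise inequalities and $C$ depending only on $K$,*

$$P(S_n\le x,\ \mathcal E)\le P(G\le x+\eta\mathbf 1)+C\delta\ell^{3/2}/\eta,$$

$$P(S_n\not\le x,\ \mathcal E)\le P(G\not\le x-\eta\mathbf 1)+C\delta\ell^{3/2}/\eta.$$

*Remark:* The use of realized squares and condition b follow McLeish [1974]. The function $\psi$ in the proof is a form of the soft maximum used by Chernozhukov, Chetverikov and Kato [2013]. The lemma also applies when closeness is assumed for the predictable covariance, as in Belloni and Oliveira [2018]. Indeed, Burkholder's inequality in the 2-smooth space $\ell_p$ (Pinelis [1994]), with $p$ of order $\log(D+1)$, bounds the entrywise difference of the two covariances by $O_p\big(\sqrt{\log(D+1)}\,(\sum_tE|\xi_t|_\infty^3)^{2/3}\big)$.

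**LEMMA A.4.** *Under Assumption D, let $\Phi_1\subset\Phi$ be a compact set of false values. If $\bar n/(\lambda^2a)\xrightarrow{p}\infty$, then $P(\mathcal C_n\cap\Phi_1=\emptyset)\to1$.*

**Proof of Lemma A.1.** Assume $s>0$. Since $EX=0$ and $|x-\chi(x)|\le|x|^3$,

$$|E\chi(X)|\le\min\{1,Ks^3\}\le K\min\{1,s\}^3.$$

Hölder's inequality gives $s^2\le s^2/4+K^{2/3}s^2P(|X|>s/2)^{1/3}$, so $P(|X|>s/2)\ge27/(64K^2)$. Hence $E|\chi(X)|^3\ge27\min\{1,s\}^3/(512K^2)$. Combine the two bounds. ∎

**Proof of Lemma A.2.** Put $u=\rho(x)-1$. Then $|u|\le3|\chi(x)|/4$, so $\rho\ge1/4$. Also $\rho$ is $5/4$-Lipschitz, so $\log\rho$ is 5-Lipschitz. Using $\chi(x)\ge x-x^2/4$,

$$\frac1{1+u}\le1-u+4u^2\le1-\frac x\lambda+\Big(\frac1{16}+\frac12+\frac94\Big)x^2.$$

The last claim follows from $\log\rho\ge1-1/\rho$. ∎

**Proof of Lemma A.3.** Put $\gamma=6\ell/\eta$ and $J=\lceil3\ell\rceil$. We may assume that $12eJ\gamma^2\delta^2\le1$, since otherwise the bounds are trivial for large $C$. In particular $\gamma\delta\le1$.

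**Step 1: An analytic approximation of the indicator.** For smooth $u$ put

$$\|u\|_j=\sup_y\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}u(y)|.$$

Define

$$\psi(y)=\Big(1+\sum_{i\le D}\exp\{\gamma(y_i-x_i)/3-\ell\}\Big)^{-1}.$$

Since $De^{-\ell}\le\delta$ and $\gamma\eta/3=2\ell$,

$$1\{y\le x\}-\delta\le\psi(y)\le1\{y\le x+\eta\mathbf 1\}+\delta.$$

For each $y$ there are weights $\pi_i\ge0$ with $\sum_i\pi_i\le1$ such that

$$\psi(y+v)=\psi(y)\Big/\Big\{1+\sum_i\pi_i(e^{\gamma v_i/3}-1)\Big\}.$$

Expand the right side as a geometric series. The absolute values of its Taylor coefficients of degree $j$ in $v$ sum to at most the coefficient of $s^j$ in $(2-e^{\gamma s/3})^{-1}$. That series has non-negative coefficients and is less than 2 at $s=1/\gamma$. Therefore

$$\|\psi\|_j\le2\,j!\,\gamma^j\quad\text{for all }j\ge0. \tag{8}$$

**Step 2: Smoothing with an indefinite matrix.** For a symmetric matrix $\Lambda$ put $\mathcal L_\Lambda=\frac12\sum_{i,j}\Lambda_{ij}\partial_i\partial_j$. For $R\succeq0$ put $P_Ru(y)=Eu(y+G_R)$, where $G_R\sim N(0,R)$. These operators commute, and

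$$\|\mathcal L_\Lambda u\|_j\le\tfrac12|\Lambda|_\infty\|u\|_{j+2},\qquad\|P_Ru\|_j\le\|u\|_j.$$

For $R,\tilde R\succeq0$ and $R_s=R+s(\tilde R-R)$, Gaussian integration by parts gives

$$\frac d{ds}P_{R_s}u=P_{R_s}\mathcal L_{\tilde R-R}u,\qquad0<s<1. \tag{9}$$

For $R\succeq0$, $|\Lambda|_\infty\le3\delta^2$ and $i\le J$, define

$$U_i[R,\Lambda]=P_R\sum_{k=0}^i\frac{\mathcal L_\Lambda^k\psi}{k!},\qquad U=U_J.$$

Use (8), together with $(2k+j)!\le2^{2k+j}(2k)!\,j!$ and $(2k)!/k!\le(2k)^k$. For $k\le J$ we get

$$\|\mathcal L_\Lambda^k\psi/k!\|_j\le2\,j!\,(2\gamma)^j(12k\gamma^2\delta^2)^k\le2\,j!\,(2\gamma)^je^{-k}.$$

Hence, for $i\le J$ and $j\le4$,

$$\|U_i\|_j\le C\gamma^j,\qquad\|U_J-U_{J-1}\|_2\le C\gamma^2e^{-J},\qquad\|U[R,\Lambda]-P_R\psi\|_0\le C\gamma^2\delta^2. \tag{10}$$

Suppose two such pairs satisfy $R+\Lambda=\tilde R+\tilde\Lambda$, and interpolate linearly between them. By (9), the derivative of $U$ along the path telescopes to $\mathcal L_{\tilde R-R}(U_J-U_{J-1})$. Since $|\tilde R-R|_\infty\le6\delta^2$,

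$$\|U[R,\Lambda]-U[\tilde R,\tilde\Lambda]\|_0\le C\gamma^2\delta^2e^{-J}. \tag{11}$$

Now let $|\Lambda|_\infty\le2\delta^2$ and $|\xi|_\infty\le\delta$. Put $g(s)=U[R,\Lambda-s^2\xi\xi'](y+s\xi)$ for $s\in[0,1]$, and write $\partial_\xi$ for the derivative in direction $\xi$. Since $\mathcal L_{\xi\xi'}=\partial_\xi^2/2$,

$$g'=\partial_\xi U_J-s\,\partial_\xi^2U_{J-1},\qquad g''=\partial_\xi^2(U_J-U_{J-1})-2s\,\partial_\xi^3U_{J-1}+s^2\partial_\xi^4U_{J-2}.$$

By (10) and $\gamma|\xi|_\infty\le1$,

$$\big|U[R,\Lambda-\xi\xi'](y+\xi)-U[R,\Lambda](y)-\xi'\nabla U[R,\Lambda](y)\big|\le C\big(\gamma^2e^{-J}|\xi|_\infty^2+\gamma^3|\xi|_\infty^3\big). \tag{12}$$

**Step 3: A pathwise expansion.** Call $t$ *admissible* if $\sum_{s\le t}|\xi_s|_\infty^3\le\delta^3$ and

$$\Omega-Q_t=R+\Lambda\quad\text{for some }R\succeq0\text{ and }|\Lambda|_\infty\le\delta^2. \tag{13}$$

Let $T$ be the first inadmissible time, with $T=n+1$ if there is none. This is a stopping time. On $\mathcal E$ we have $T=n+1$, because $\Omega-Q_t=(Q_n-Q_t)+(\Omega-Q_n)$.

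Start from $(R_0,\Lambda_0)=(\Omega,0)$. For $1\le t<T$, set $(R_t,\Lambda_t)=(R_{t-1},\Lambda_{t-1}-\xi_t\xi_t')$, unless this makes $|\Lambda_t|_\infty>2\delta^2$. In that case *reset* the pair to the solution of (13) whose $\Lambda$ has least Frobenius norm. This choice is a semi-algebraic, hence Borel, function of $\Omega-Q_t$. The pairs are adapted, $R_t+\Lambda_t=\Omega-Q_t$, and $|\Lambda_t|_\infty\le2\delta^2$.

Taking traces in (13) gives $\sum_{t<T}|\xi_t|_\infty^2\le\operatorname{tr}Q_{T-1}\le2D$. Each reset requires this sum to have grown by more than $\delta^2$ since the previous one. So there are at most $2D/\delta^2$ resets.

Put $u_t=U[R_t,\Lambda_t](S_t)$ for $t<T$. For $t\le n$, put $X_t=\xi_t'\nabla U[R_{t-1},\Lambda_{t-1}](S_{t-1})$ if $t\le T$, and $X_t=0$ otherwise. Apply (12) at each step and (11) at each reset:

$$\Big|u_{T-1}-u_0-\sum_{t<T}X_t\Big|\le C\big(D\gamma^2e^{-J}+\gamma^3\delta^3\big)\le C\gamma\delta. \tag{14}$$

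The last inequality uses $D\gamma^2e^{-J}\le D\delta^{-2}(\delta/D)^3\le\delta$.

**Step 4: The last increment.** By (10), $|X_t|\le C_1\gamma|\xi_t|_\infty$ for an absolute constant $C_1$. Put $b=C_1\gamma\delta$. Then $\sum_{t<T}|X_t/b|^3\le1$.

Under condition b, $\sum_{t\le n}X_t$ has mean zero and differs from $\sum_{t<T}X_t$ by at most one term. So $|E\sum_{t<T}X_t|\le Kb$.

Under condition a, $X_t$ is $\varepsilon_t$ times an $\mathfrak F_{t-1}$-measurable scalar. Put $Y_t=\chi(X_t/b)$. Then $\sum_{t\le n}|Y_t|^3\le2$, so Lemma A.1 gives $|E\sum_{t\le n}Y_t|\le40K^3$. Also $|\sum_{t<T}X_t-b\sum_{t\le n}Y_t|\le b$. So $|E\sum_{t<T}X_t|\le(40K^3+1)b$.

In both cases, (14) and $u_0=E\psi(G)$ yield

$$|Eu_{T-1}-E\psi(G)|\le C\gamma\delta.$$

By (10), $-C\gamma\delta\le u_{T-1}\le1+C\gamma\delta$ always. On $\mathcal E$, apply (11) with $(\tilde R,\tilde\Lambda)=(0,\Omega-Q_n)$ and then (10), to get $|u_{T-1}-\psi(S_n)|\le C\gamma\delta$. Therefore

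$$E[\psi(S_n)1_{\mathcal E}]\le E\psi(G)+C\gamma\delta,\qquad E[(1-\psi(S_n))1_{\mathcal E}]\le E[1-\psi(G)]+C\gamma\delta.$$

The first inequality and Step 1 give the first claim. The second inequality, with $x-\eta\mathbf 1$ in place of $x$, gives the second. ∎

**Proof of Lemma A.4.** Under D.1, let $\pi$ be the stationary law. By the ergodic theorem, sums of integrable functions divided by $\bar n$ converge a.s. to their $\pi$-integrals. Under D.2, scale $\pi$ so that the box defining $\bar n$ has measure one. The same convergence then follows from the ratio limit theorem (Meyn and Tweedie [2009, Theorem 17.3.2]): for a Harris recurrent chain and $u,v\in L_1(\pi)$ with $\pi(v)\ne0$, the ratio of the partial sums of $u$ and $v$ tends a.s. to $\pi(u)/\pi(v)$.

If $\phi$ is false, there is a box $B$ in (Q2) for which $e_t(\phi)1_t(B)$ has non-zero integral. Otherwise the $\pi$-$\lambda$ theorem would make the conditional mean of $e_t(\phi)$ vanish given the relevant finite set of lags. Under D.2 this is already a contradiction. Under D.1 it holds for every number of lags, and martingale convergence gives the contradiction.

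By dominated convergence, the integral of $\sup_{\tilde\phi\in U}|f_t(\tilde\phi)-f_t(\phi)|1_t(B)$ is arbitrarily small for a small enough neighborhood $U$ of $\phi$. Hence, almost surely for large $n$ and for all $\tilde\phi\in U$,

$$\Big|\sum_te_t(\tilde\phi)1_t(B)\Big|\ge c\bar n,\qquad\sum_te_t(\tilde\phi)^21_t(B)\le C\bar n,$$

and the first sum has the sign of the non-zero integral above.

Choose a fixed $i$ with $2^{-i}\le c/(6C)$, and let $q=\pm2^{-i}\lambda^{-1}1_t(B)$ have that sign. Lemma A.2 gives

$$L_n(q,\tilde\phi)\ge2^{-i-1}c\,\bar n/\lambda^2\quad\text{for all }\tilde\phi\in U.$$

Since $p_q$ is fixed, this exceeds $a-\log p_q$ with probability tending to one. Finitely many such neighborhoods cover $\Phi_1$. ∎
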